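\documentclass[journal,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\renewcommand{\IEEEQED}{\IEEEQEDopen}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{\LARGE\bf A Short Proof of a Stability Criterion for Stochastic
Switched Linear Systems with Bounds on Long-Run Mode Frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider discrete-time switched linear systems with finitely many modes
whose long-run frequencies lie, almost surely, between known bounds.
Cetinkaya, Ishii, and Hayakawa showed that such a system is asymptotically
stable almost surely if a linear program built from products of $h$ system
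matrices has a negative optimal value and every block of $h$ modes has a
limiting frequency. We give a short, self-contained proof of their theorem.
One convergent subsequence shows that the state transition matrix tends to
zero, and both stability and convergence follow from this fact. The proof
does not use the existence of limiting frequencies, so that hypothesis can
be removed. We illustrate this with a networked control system whose jamming
ratio oscillates forever.
\end{abstract}

\section{Introduction}

Switched systems are a natural model for feedback loops that are closed over
unreliable networks, because the dynamics change whenever a packet is lost.
If the losses are caused by a jammer, the law of the switching is unknown.
Often, all that one can bound is the share of time that the system spends in
each mode in the long run.

Several stability criteria rest on long-run information of this kind. For
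deterministic switching, Kundu and Chatterjee \cite{kundu} combined
Lyapunov-like functions for the individual modes with an asymptotic condition
on the numbers of activations and transitions. For a two-mode system subject
to random and malicious packet losses, the work \cite{cih17} used a
probabilistic bound on the loss ratio. These criteria are based on one-step
growth estimates for each mode. Sharper estimates come from products of
several consecutive system matrices. Such products were used for Markov jump
systems in \cite{bolzern} and for switching constrained by a graph in
\cite{lee,philippe}.

Cetinkaya, Ishii, and Hayakawa \cite{cih} brought the two approaches together.
They cut the mode signal into blocks of length $h$ and considered all
distributions of blocks that are compatible with given bounds on the mode
frequencies. Their main result \cite[Theorem~2.4]{cih} gives almost sure
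asymptotic stability when the mean logarithmic gain of a block is negative
under each of these distributions, provided that every block has a limiting
frequency. Their proof, which is the only one we know of, starts from a lemma
on these limits. It then converts almost sure convergence into a tail
probability estimate, and bounds the state separately before and after a time
obtained from that estimate.

In this paper, we prove the theorem by showing that the state transition
matrix tends to zero on each sample path that obeys the frequency bounds. If
it did not, a limit point of the empirical block frequencies would violate
the hypothesis. Almost sure stability then follows because a convergent
sequence is bounded. The argument needs no auxiliary lemma, and it applies
whether or not the frequencies converge.

The criterion, the block construction, and the relations (\ref{eq:growth})
and (\ref{eq:count}) below are due to \cite{cih}. The two ideas that shorten
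the proof are classical. Placing the limit points of empirical frequencies in
the feasible set of a linear program is a standard device for Markov decision
processes \cite{derman,mannor}. Deducing stability from a bound on the
transition matrix is standard for linear time-varying systems \cite{rugh}.
Our contribution is to observe that they replace the rest of the original
argument, together with one of its hypotheses.

Section~\ref{sec:stability} describes the system and contains the theorem and
its complete proof. Section~\ref{sec:network} specializes the theorem to
control under jamming, and Section~\ref{sec:example} gives an attack that has
no limiting frequencies. Section~\ref{sec:conclusion} closes the paper.

Throughout, $\mathbb{N}=\{1,2,\ldots\}$ and
$\mathbb{N}_0=\mathbb{N}\cup\{0\}$. We write $\mathbb{P}[E]$ for the
probability of an event $E$ and $\ind[E]$ for its indicator. The symbol
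$\|\cdot\|_2$ stands for the Euclidean norm and for the matrix norm that it
induces. A probability vector has nonnegative entries that add up to one.

\section{Stability Analysis of the Stochastic Switched System}
\label{sec:stability}

We begin with the setting of \cite{cih}, and then state and prove the
stability criterion.

\subsection{System Dynamics}

Let $\cM\triangleq\{1,\ldots,M\}$ and $A_1,\ldots,A_M\in\mathbb{R}^{n\times n}$.
The state $x(t)\in\mathbb{R}^n$ evolves according to
\begin{align}
x(t+1)=A_{r(t)}x(t),\quad x(0)=x_0,\quad t\in\mathbb{N}_0,
\label{eq:system}
\end{align}
where the mode signal $\{r(t)\in\cM\}_{t\in\mathbb{N}_0}$ is a given
stochastic process. We require only the following of it.

\begin{assumption}\label{as:bounds}
For each $s\in\cM$, there are constants
$\underline{\rho}_s,\overline{\rho}_s\in[0,1]$ for which, with probability
one,
\begin{align}
\liminf_{k\to\infty}\frac1k\sum_{t=0}^{k-1}\ind[r(t)=s]&\geq\underline{\rho}_s,
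\label{eq:inf}\\
\limsup_{k\to\infty}\frac1k\sum_{t=0}^{k-1}\ind[r(t)=s]&\leq\overline{\rho}_s.
\label{eq:sup}
\end{align}
\end{assumption}

\subsection{Stability Criterion}

The notion of stability is that of \cite[Definition~2.2]{cih}.

\begin{definition}
We call the zero solution of (\ref{eq:system}) \emph{almost surely stable} if,
given $\epsilon>0$ and $\bar p>0$, one can find $\delta>0$ such that
\begin{align}
\mathbb{P}\Big[\sup_{t\in\mathbb{N}_0}\|x(t)\|_2>\epsilon\Big]<\bar p
\quad\text{whenever }\|x_0\|_2<\delta.
\label{eq:stable}
\end{align}
We call it \emph{asymptotically stable almost surely} if, in addition,
\begin{align}
\mathbb{P}\Big[\lim_{t\to\infty}\|x(t)\|_2=0\Big]=1
\quad\text{for every }x_0\in\mathbb{R}^n.
\label{eq:converge}
\end{align}
\end{definition}

For $h\in\mathbb{N}$, cut the mode signal into the blocks
\begin{align*}
\bar r(i)\triangleq\big(r(ih),\ldots,r(ih+h-1)\big)\in\cM^h,
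\quad i\in\mathbb{N}_0.
\end{align*}
For a block $q=(q_1,\ldots,q_h)\in\cM^h$, let $c_s(q)$ be the number of its
entries that equal $s$, and let $\Gamma_q\triangleq A_{q_h}\cdots A_{q_1}$.
Given an induced matrix norm $\|\cdot\|$ and $\varepsilon\in(0,1)$, put
\begin{align}
\gamma_q\triangleq
\begin{cases}
\ln\|\Gamma_q\|, & \Gamma_q\neq0,\\
\ln\varepsilon, & \Gamma_q=0.
\end{cases}
\label{eq:gamma}
\end{align}
In both cases $\|\Gamma_q\|\leq e^{\gamma_q}$.

The next result is \cite[Theorem~2.4]{cih} without the hypothesis that
$\lim_{k\to\infty}\frac1k\sum_{i=0}^{k-1}\ind[\bar r(i)=q]$ exists for each
$q\in\cM^h$.

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:bounds} hold. Suppose that, for some $h\in\mathbb{N}$,
some induced matrix norm $\|\cdot\|$, and some $\varepsilon\in(0,1)$,
\begin{align}
\sum_{q\in\cM^h}\gamma_q\rho_q<0
\label{eq:negative}
\end{align}
for every probability vector $(\rho_q)_{q\in\cM^h}$ with
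\begin{align}
\underline{\rho}_s\leq\sum_{q\in\cM^h}\frac{c_s(q)}{h}\rho_q
\leq\overline{\rho}_s,\quad s\in\cM.
\label{eq:feasible}
\end{align}
Then the zero solution of (\ref{eq:system}) is asymptotically stable almost
surely.
\end{theorem}

\begin{IEEEproof}
Write $x(t)=\Phi(t)x_0$, where $\Phi(0)\triangleq I$ and
$\Phi(t)\triangleq A_{r(t-1)}\cdots A_{r(0)}$. Fix a sample path on which
(\ref{eq:inf}) and (\ref{eq:sup}) hold for all $s\in\cM$, and let $\rho_q(k)$
be the fraction of the first $k$ blocks that equal $q$. Multiplying norms and
counting modes block by block, we get
\begin{gather}
\|\Phi(kh)\|\leq\prod_{i=0}^{k-1}\|\Gamma_{\bar r(i)}\|
\leq\exp\Big(k\sum_{q}\gamma_q\rho_q(k)\Big),
\label{eq:growth}\\
\sum_{q}\frac{c_s(q)}{h}\rho_q(k)=\frac1{kh}\sum_{t=0}^{kh-1}\ind[r(t)=s].
\label{eq:count}
\end{gather}

Suppose that $\|\Phi(kh)\|\geq a$ for some $a>0$ and infinitely many $k$. By
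compactness, the probability vectors $(\rho_q(k))_q$ converge along a
subsequence of these $k$ to a probability vector $(\rho_q)_q$. This vector
satisfies (\ref{eq:feasible}), by (\ref{eq:count}), (\ref{eq:inf}), and
(\ref{eq:sup}). But (\ref{eq:growth}) gives
$\sum_q\gamma_q\rho_q(k)\geq(\ln a)/k$ along the subsequence, so
$\sum_q\gamma_q\rho_q\geq0$, contrary to (\ref{eq:negative}). Hence
$\Phi(kh)\to0$. Since
$\|\Phi(kh+j)\|\leq(\max_s\|A_s\|)^j\|\Phi(kh)\|$ for $0<j<h$, we obtain
$\Phi(t)\to0$.

Thus $\Phi(t)\to0$ almost surely, and this holds in every matrix norm because
the dimension is finite. This proves (\ref{eq:converge}), and shows that the
random variable $C\triangleq\sup_t\|\Phi(t)\|_2$ is almost surely finite.
Given $\epsilon,\bar p>0$, we can therefore choose $\delta>0$ with
$\mathbb{P}[C>\epsilon/\delta]<\bar p$. If $\|x_0\|_2<\delta$, then
$\sup_t\|x(t)\|_2\leq C\delta$, and (\ref{eq:stable}) follows.
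\end{IEEEproof}

\begin{remark}
The second paragraph of the proof takes the place of \cite[Lemma~2.3]{cih} and
of the argument in \cite[(22)--(24)]{cih}. It needs the strict inequality
(\ref{eq:negative}) at a single vector, so it involves neither the limiting
frequencies nor the maximum over (\ref{eq:feasible}).

The third paragraph takes the place of the stability argument in
\cite[(25)--(33)]{cih}. That argument selects a time from a tail estimate,
finds one radius for the initial segment of the trajectory and another for its
tail, joins them by a union bound, and converts the result to the Euclidean
norm. The variable $C$ bounds the whole trajectory at once, for all initial
states.
\end{remark}

\begin{remark}
To verify the existence of limiting frequencies, \cite[Proposition~2.5]{cih}
assumes that $r(\cdot)$ is a function of a finite irreducible Markov chain and
applies the ergodic theorem to an auxiliary chain of blocks. This step is no
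longer needed in order to use the criterion. The conditions
(\ref{eq:negative}) and (\ref{eq:feasible}) are unchanged, so they can still
be checked by either of the linear programs in \cite[Section~III]{cih}.
\end{remark}

\section{Application to Control over a Jammed Channel}
\label{sec:network}

Following \cite[Section~IV-A]{cih}, consider the loop
\begin{align}
x(t+1)=Ax(t)+(1-l(t))BKx(t),\quad t\in\mathbb{N}_0.
\label{eq:loop}
\end{align}
Here $K$ is a feedback gain, and the binary process $l(\cdot)$ equals $1$ when
the transmission fails. This is system (\ref{eq:system}) with $A_1=A+BK$,
$A_2=A$, and $r(t)=l(t)+1$. For $\sigma\in[0,1]$ and $\gamma_q$ as in
(\ref{eq:gamma}), let $J_h(\sigma)$ be the maximum of $\sum_q\gamma_q\rho_q$
over the probability vectors that satisfy $\sum_qc_2(q)\rho_q\leq h\sigma$.

\begin{corollary}\label{co:network}
If $\limsup_{k\to\infty}\frac1k\sum_{t=0}^{k-1}l(t)\leq\sigma$ almost surely
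and $J_h(\sigma)<0$ for some $h\in\mathbb{N}$, then the zero solution of
(\ref{eq:loop}) is asymptotically stable almost surely.
\end{corollary}

\begin{IEEEproof}
Apply Theorem~\ref{th:main} with $\underline{\rho}_1=1-\sigma$,
$\overline{\rho}_1=1$, $\underline{\rho}_2=0$, and $\overline{\rho}_2=\sigma$.
\end{IEEEproof}

\section{Illustrative Example}
\label{sec:example}

We now show that the hypothesis we removed does exclude some attacks. Let
$l(t)=1$ exactly when $t$ is not a multiple of $4$ and $4^m\leq t<2\cdot4^m$
for some $m\in\mathbb{N}$. The failure count
$L(k)\triangleq\sum_{t=0}^{k-1}l(t)$ satisfies
\begin{align*}
L(4^m)=4^{m-1}-1,\qquad L(2\cdot4^m)=4^m-1,
\end{align*}
so $L(k)/k$ has both $1/4$ and $1/2$ as limit points. If all block frequencies
converged for some $h$, then $L(kh)/(kh)$ would converge by (\ref{eq:count}).
So would $L(k)/k$, since the increments of $L$ are $0$ or $1$. Hence
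\cite[Theorem~2.4]{cih} does not apply to this attack for any $h$.

On the other hand, for $0\leq u\leq4^m$ we have
\begin{align*}
L(4^m+u)\leq4^{m-1}+\tfrac34u\leq\tfrac12(4^m+u),
\end{align*}
and $L$ is constant between $2\cdot4^m$ and $4^{m+1}$. The attack therefore
meets the first hypothesis of Corollary~\ref{co:network} with $\sigma=1/2$.
For the matrices
\begin{gather*}
A=\begin{bmatrix}1&0.1\\-0.5&1.1\end{bmatrix},\quad
B=\begin{bmatrix}0.1\\1.2\end{bmatrix},\\
K=\begin{bmatrix}-2.9012&-0.9411\end{bmatrix},
\end{gather*}
a numerical computation in \cite[Section~V]{cih}, which we have not repeated,
gives $J_{22}(1/2)<0$ with the norm $\|\cdot\|_2$. By
Corollary~\ref{co:network}, that inequality guarantees stability under this
attack as well.

\section{Conclusion}
\label{sec:conclusion}

We gave a short proof of the stability criterion of Cetinkaya, Ishii, and
Hayakawa. Under their frequency bounds and their sign condition, the state
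transition matrix tends to zero almost surely, and this yields both parts of
almost sure asymptotic stability. The proof also shows that the criterion
remains valid when the blocks of the mode signal have no limiting frequencies.

\end{document}
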